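# Multiplier Windup in Stochastic Mirror Descent with Consensus Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact distributed mirror descent enforces consensus through Lagrange multipliers that integrate the disagreement between particles. On a bounded feasible set the mirror map saturates, and existing Lyapunov bounds do not prevent persistent noise from accumulating in the multipliers. We study when this windup occurs. For quadratic objectives on a polytope we prove that the multipliers grow at most polylogarithmically, at every noise level and on every connected graph, both in continuous time and with a constant step-size. The running average of each particle is then optimal up to $t^{-1}\operatorname{polylog}t$ almost surely, even when the solution is on the boundary. At a nondegenerate solution it also matches the centralized estimator to that order. We then construct two smooth, strongly convex objectives with a common interior minimizer for which the multipliers grow like $\sqrt t$ almost surely and no invariant distribution exists.

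## 1 Introduction

Mirror descent is most useful when the mirror map is fitted to a constraint set, as the negative entropy is to the simplex. Borovykh, Kantas, Parpas and Pavliotis [2] carried this idea to the model

$$\min_{x^i\in\mathcal X}\ f(\mathbf x)=\sum_{i=1}^N f_i(x^i)\quad\text{s.t.}\quad \mathcal L\mathbf x=0, \tag{1}$$

where $\mathcal L$ is the Laplacian of a communication graph. Their algorithm, Exact Preconditioned Interacting Stochastic Mirror Descent (EPISMD), uses a mirror map $\Phi$ for the particles and a second map $\Psi$ for the multipliers $\boldsymbol\lambda$. Under Brownian noise of size $\sigma$, their guarantee is convergence to a neighborhood of an interior solution.

That guarantee requires $\nabla\Phi$ to be Lipschitz. The entropy, which they use for least squares on the simplex, does not qualify. Its inverse map $\nabla\Phi^*$ saturates, so a particle near a vertex barely responds to its multiplier. In control theory, an integrator feeding a saturating element is the usual cause of *windup*. We therefore ask: *can unbiased noise wind up the multipliers of the consensus constraint?*

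**Example 1.1.** Let $\mathcal X$ be the simplex, $\Phi$ the negative entropy, $\Psi$ quadratic, and $(\mathbf x^\star,\boldsymbol\lambda^\star)$ an interior primal-dual solution. Along EPISMD, the Bregman distance $D_\Phi(\mathbf x^\star,\mathbf x)+D_\Psi(\boldsymbol\lambda^\star,\boldsymbol\lambda)$ has drift

$$-\langle \mathbf x-\mathbf x^\star,\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)\rangle-\langle \mathbf x,\mathcal L\mathbf x\rangle+\frac{\sigma^2}{2}\sum_i(1-|x^i|^2).$$

The dissipation is bounded and does not increase with $\boldsymbol\lambda$, so this identity gives only $|\boldsymbol\lambda_t|=O(\sqrt t)$. The disagreement between the running averages of the particles is of order $|\boldsymbol\lambda_t-\boldsymbol\lambda_0|/t$. Growth at rate $\sqrt t$ would make it as large as the statistical error.

The answer depends on the objective. Our contributions are the following.

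- For convex quadratic $f_i$ on a polytope, with strongly convex sum, the multipliers are $O(\operatorname{polylog}t)$ at every noise level. Each particle's running average has optimality gap $O(t^{-1}\operatorname{polylog}t)$, with no decreasing step-size (Proposition 3.9).
- At a nondegenerate solution these averages satisfy the central limit theorem of the centralized estimator. The limit depends neither on the graph nor on the mirror maps. This holds even when each message is just the index of a vertex (Section 3.3).
- The main tool is a deterministic boundedness theorem for second-order dynamics driven by approximate linear maximization over a polytope (Proposition 3.7).
- Smoothness and strong convexity cannot replace the quadratic assumption. An example with two particles attains the rate $\sqrt t$ almost surely (Proposition 4.2).

| Reference | Network | Objectives | Boundary solution | Constant step | Guarantee under noise |
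|---|---|---|---|---|---|
| Borovykh et al. [2] | ✓ | smooth | × | ✓ | neighborhood of the solution |
| Lei et al. [8] | ✓ | smooth | × | × | efficient limit law |
| Zhao et al. [14] | ✓ | smooth | ✓ | × | efficient limit law, Euclidean $\Phi$ |
| Flammarion and Bach [4] | × | quadratic | ✓ | ✓ | mean squared distance $O(1/t)$ |
| **This work** | ✓ | quadratic | ✓ | ✓ | efficient limit law, almost sure rate |

*Table 1: The closest results.*

### 1.1 Previous work

Sun and Shahrampour [12] proved local linear convergence of mirror descent with integral feedback in the absence of noise. Noise and the map $\Psi$ were added in [2], which also sketches the existence of an invariant distribution under its assumptions. Long-run concentration of stochastic mirror dynamics without multipliers is studied in [9, 10]. The concentration results of [9] require strong monotonicity, which a Lagrangian lacks in its dual variable.

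The optimal asymptotic covariance for constrained stochastic optimization is due to Duchi and Ruan [3]. Over networks, asymptotic efficiency has been obtained with decreasing steps, without constraints in [8] and with polyhedral constraints in [14]. The closest constant-step result is that of Flammarion and Bach [4] on centralized dual averaging for quadratics. Their bounds are explicit and allow any convex constraint. They give $O(1/t)$ for the mean squared distance and $O(t^{-1/2})$ for constrained function values. We know of no earlier efficiency result for a constrained distributed method with a constant step.

Three ideas in our proofs come from elsewhere. Proving boundedness by induction on dimension goes back to the perceptron cycling theorem [1]; see Harks [7] for recent results on greedy dynamics over polytopes. Those systems have one integrator. Ours has two, and its scalar case resembles second-order sigma-delta modulation [13]. Recovering the average from the summed recursion is the device of Polyak and Juditsky [11]. Adding correctors to an energy in order to rule out an invariant measure follows work on noisy oscillators [5, 6].

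### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $K^+$ for the pseudo-inverse of $K$. The graph has symmetric nonnegative weights $A$, and $\mathcal L=(\operatorname{Diag}(A\mathbf 1_N)-A)\otimes I_d$. The centralized objective is $g(x)=\sum_if_i(x)$. For a face $F$ of a polytope, $T_F$ is the span of $F-F$ and $\Pi_F$ is the orthogonal projection onto $T_F$.

Positive constants $c,C$ may change from line to line. They depend on the problem and the algorithm, and in probabilistic statements also on $\sigma$ and the deterministic initial point. They never depend on time or on the parameters $\ell$ and $M$ introduced below.

## 2 Distributed Stochastic Mirror Descent: Continuous and Discrete Dynamics

Let $\Psi(\boldsymbol\lambda)=\frac12\langle\boldsymbol\lambda,R\boldsymbol\lambda\rangle$, with $R$ any symmetric positive definite matrix. Each particle is obtained from its dual variable by

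$$x^i_t=\nabla\Phi^*(z^i_t)\in\arg\max_{x\in\mathcal X}\{\langle z^i_t,x\rangle-\Phi(x)\}.$$

Given a noise process $W=(W^1,\dots,W^N)$, EPISMD is

$$d\mathbf z_t=-(\nabla f(\mathbf x_t)+\mathcal L\mathbf x_t+\mathcal L\boldsymbol\lambda_t)\,dt+dW_t,\qquad d\boldsymbol\lambda_t=R^{-1}\mathcal L\mathbf x_t\,dt. \tag{2}$$

Its Gauss–Seidel discretization with step $\delta>0$, also from [2], is

$$\begin{aligned}\mathbf z_t&=\mathbf z_{t-\delta}-\delta(\nabla f(\mathbf x_{t-\delta})+\mathcal L\mathbf x_{t-\delta}+\mathcal L\boldsymbol\lambda_{t-\delta})+W_t-W_{t-\delta},\\ \boldsymbol\lambda_t&=\boldsymbol\lambda_{t-\delta}+\delta R^{-1}\mathcal L\mathbf x_t.\end{aligned} \tag{3}$$

We treat the two together. For (2), set $\delta=0$ and $\mathbb T=[0,\infty)$. For (3), set $\mathbb T=\{0,\delta,2\delta,\dots\}$, put $\mathbf x_r=\mathbf x_t$ for $r\in(t-\delta,t]$, and interpolate $\boldsymbol\lambda$ linearly. The running average of particle $i$ is $\bar x^i_t=t^{-1}\int_0^tx^i_r\,dr$.

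All intervals in Section 3 have endpoints in $\mathbb T$, and $\mathbf z$ and $W$ are evaluated only on $\mathbb T$.

## 3 Convergence Analysis for Quadratic Objectives

### 3.1 Preliminaries and Assumptions

The proofs of Lemmas 3.1, 3.2 and 3.4 are in Appendix A.

#### 3.1.1 Optimality Conditions and Model Assumptions

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is a polytope of positive dimension, each $f_i$ is a convex quadratic, and $g$ is strongly convex on $\mathcal X$.

Let $x^\star$ minimize $g$ on $\mathcal X$, and let $\mathcal F$ be the face of $\mathcal X$ on which $\langle\nabla g(x^\star),\cdot\rangle$ is minimal. We call $x^\star$ *nondegenerate* if it lies in the relative interior of $\mathcal F$. Equivalently, $-\nabla g(x^\star)$ lies in the relative interior of the normal cone, which is the condition used in [3, 14]. Put

$$\mathbf x^\star=\mathbf 1_N\otimes x^\star,\quad P=\mathcal X^N-\mathbf x^\star,\quad n=\dim P,\quad \kappa=2^n,\quad H_\star=\Pi_{\mathcal F}\nabla^2g\,\Pi_{\mathcal F}.$$

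#### 3.1.2 Network Assumptions

**Assumption 2.** The graph is connected. With $K=\mathcal LR^{-1}\mathcal L$, the matrix $G=\nabla^2f+\mathcal L-\frac\delta2K$ is positive definite on $T_P$.

On a connected graph, Assumption 1 implies the second condition for $\delta=0$ and for all small $\delta$. The condition involves neither $\Phi$ nor the noise. Define

$$e_t=\mathbf x_t-\mathbf x^\star,\quad Y_t=\int_0^te_r\,dr,\quad s=\tfrac1N\mathbf 1_N\otimes\nabla g(x^\star),\quad p_t=\mathcal L\boldsymbol\lambda_t+\nabla f(\mathbf x^\star)-s.$$

Optimality of $x^\star$ gives $\langle s,\cdot\rangle\ge0$ on $P$. From now on $s$ and $p$ denote their projections onto $T_P$, $z=\Pi_P\mathbf z$, and $G,K$ denote their compressions to $T_P$.

**Lemma 3.1.** *We have $p_t\in\operatorname{range}K$, and on every interval $[a,b]$,*

$$z_b-z_a=-\int_a^b(Ge_r+s+p_r)\,dr+w_b-w_a,\qquad p_b-p_a=K\int_a^be_r\,dr, \tag{4}$$

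*where $|w_t-\Pi_PW_t|\le C$. Moreover, $|\boldsymbol\lambda_t-\boldsymbol\lambda_0|+|Y^i_t-Y^j_t|\le C|p_t-p_0|$ for all $i,j$.*

#### 3.1.3 Mirror Maps and Noise

**Assumption 3.** There are Borel probability weights $\theta_v$ on the vertices of $\mathcal X$ such that

$$\nabla\Phi^*(\zeta)=\sum_v\theta_v(\zeta)v,\qquad \theta_v(\zeta)\le C\exp\Big(-c\max_{x\in\mathcal X}\langle x-v,\zeta\rangle\Big).$$

If $\delta=0$, then $\Phi$ is also strongly convex, so that (2) has a Lipschitz drift.

The entropy on a simplex or a product of simplices qualifies, with $\theta_v\propto\exp\langle v,\zeta\rangle$. The weight condition also holds when $\Phi$ is the restriction of a finite convex function on $\mathbb R^d$, such as a quadratic or zero. In that case $\nabla\Phi^*(\zeta)$ maximizes $\langle\zeta-\xi,\cdot\rangle$ for a bounded subgradient $\xi$, so it is a convex combination of vertices with bounded gap.

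**Assumption 4.** $W$ is a martingale with $W_0=0$, continuous if $\delta=0$. For some $\sigma>0$ and every bounded predictable $\xi$, the process $\exp\big(\int_0^t\langle\xi,dW\rangle-\frac{\sigma^2}2\int_0^t|\xi|^2dr\big)$ is a supermartingale.

This includes the case of [2], where $W=\sigma B$ for a standard Brownian motion $B$. In discrete time it covers all conditionally centered sub-Gaussian gradient errors.

**Lemma 3.2.** *Let $J$ have length at most $T$, where $T\ge2$, and let $\ell\ge1$. With probability at least $1-CT^2\exp(-c\ell)$, we have $|W_b-W_a|\le\ell+\sqrt{\ell(b-a)}$ for all $[a,b]\subset J$.*

### 3.2 Convergence Analysis

We use the Lyapunov function

$$V=h(z)+\tfrac12\langle p,K^+p\rangle,\qquad h(z)=\max_{v\in P}\langle v,z\rangle\ge0.$$

We estimate its increments over whole intervals, which avoids the Itô term of Example 1.1. For $J=[a,b]$ we write $|J|=b-a$ and $\Delta V=V_b-V_a$, and similarly for other quantities. A vertex $v$ of $P$ is *$\ell$-optimal* for $z$ if $\langle v,z\rangle\ge h(z)-\ell$.

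**Definition 3.3.** Let $\ell\ge1$. An *$\ell$-path* is a deterministic solution $(z,p,e,w)$ of (4), with $p\in\operatorname{range}K$, such that:

1. $w$ is continuous on $\mathbb T$, and $|w_b-w_a|\le\ell+\sqrt{\ell(b-a)}$ on every interval;
2. for $t\in\mathbb T$, $e_t$ is a convex combination of vertices that are $\ell$-optimal for $z_t$;
3. if $\delta>0$, then $e$ is constant on each cell $(t-\delta,t]$.

Fix an $\ell$-path. An interval is *short* if its length is at most $2+2\delta$. An interval $[a,b]$ *lies in* a face $F$ of $P$ if, for each $t\in(a,b]\cap\mathbb T$, all vertices that are $\ell$-optimal for $z_t$ belong to $F$. At such times $e_t\in F$ and $h(z_t)=h_F(z_t)$, where $h_F(z)=\max_{v\in F}\langle v,z\rangle$. Every interval lies in $P$.

**Lemma 3.4.** *On a short interval $\Delta V\le C\ell$, whatever the size of $z$ and $p$.*

Let $D=1+\operatorname{diam}P$. Given a face $F$ and $M\ge1$, call $t\in\mathbb T$ *calm* if $|\Pi_Fp_t|\le M$ and

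$$|\Pi_Fz_t|\le M^2\ \text{ when }0\notin F,\qquad h_F(z_t)\le DM^2\ \text{ when }0\in F.$$

The next lemma bounds the energy gained between two calm times, however far apart they are.

**Lemma 3.5.** *Suppose $J=[a,b]$ lies in $F$, both endpoints are calm, and $M^2\ge\ell$. If $0\in F$, then $\Delta V+|\Delta p|\le CM^2$. If $0\notin F$, then $\Delta V+c|J|\le CM^2$.*

*Proof.* Assume $\tau=|J|>0$. Let $\bar e=\Delta Y/\tau\in F$ and $\bar p=(p_a+p_b)/2$. Since $\Delta p=K\Delta Y$ and $\bar p\in\operatorname{range}K$,

$$\Delta V\le h_F(z_b)-h_F(z_a)+\langle\Delta Y,\bar p\rangle. \tag{5}$$

As $K\succeq0$, the kernel of $\Pi_FK$ on $T_F$ is $T_F\cap\ker K$. So each $y\in T_F$ splits orthogonally in $T_F$ as $y^0+y^1$, with $Ky^0=0$ and $|y^1|\le C|\Pi_FKy|$.

If $0\in F$, split $y=\Delta Y$. Then $|y^1|\le CM$, $\Delta p=Ky^1$, and $\langle\Delta Y,\bar p\rangle=\langle y^1,\Pi_F\bar p\rangle\le CM^2$. Since $h_F\ge0$, the claim follows from (5).

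If $0\notin F$, fix a minimizer $m_F$ of $\langle m,Km\rangle$ on the affine hull of $F$. It satisfies $\Pi_FKm_F=0$. Split $y=\Delta Y-\tau m_F$, for which $|y|\le C\tau$ and $\Pi_FKy=\Pi_F\Delta p$. The point $m=m_F+y^0/\tau$ is in the affine hull of $F$, and

$$|m|\le C,\qquad\Pi_FKm=0,\qquad\Delta Y=\tau m+y^1,\qquad|y^1|\le CM.$$

Because $e_r-m\in T_F$, the function $r\mapsto\langle m,p_r\rangle$ has constant derivative $\langle Km,m\rangle$ on $J$. Its integral over $J$ is therefore $\tau\langle m,\bar p\rangle$. Also, $|h_F(z)-\langle m,z\rangle|\le C|\Pi_Fz|$. Substituting (4) into (5) gives

$$\begin{aligned}\Delta V&\le-\tau\langle m,G\bar e+s\rangle+\langle y^1,\Pi_F\bar p\rangle+\langle m,\Delta w\rangle+CM^2\\&\le-\tau\langle\bar e,G\bar e+s\rangle+C\sqrt{\ell\tau}+CM^2.\end{aligned}$$

The face $F$ is compact and misses $0$, so $\langle\bar e,G\bar e+s\rangle\ge c$. Young's inequality absorbs the square root. ∎

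From a time that is not calm, the path can be followed for a long time through a bounded number of smaller faces.

**Lemma 3.6.** *There are constants $\epsilon,n_0,C$ with the following property. Let $M\ge C\ell$, and let $J=[a,b]$ lie in a face $F$ of positive dimension.*

*(i) Suppose $|\Pi_Fp_a|\ge M$ and $|p_r-p_a|\le\epsilon M$ on $J$. Then $J$ splits into at most $n_0$ intervals, each short or lying in a proper face of $F$.*

*(ii) Suppose $|\Pi_Fp_a|\le M$, $|\Pi_Fz_a|\ge M^2$ and $|J|\le\epsilon M$. Then $J$ lies in a proper face of $F$, and $|\Pi_F(z_t-z_a)|\le M^2/2$ on $J$.*

*Proof.* There is $\eta>0$ such that, for each unit vector $\theta\in T_F$, the vertices $v$ of $F$ with $\langle v,\theta\rangle\ge h_F(\theta)-\eta$ lie in one proper face $F_\theta$. Otherwise, by compactness, some set of vertices contained in no proper face would consist of maximizers of a single unit vector of $T_F$, which is impossible.

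Write $\zeta_t=\Pi_Fz_t$. It follows that, for $t\in(a,b]$, all $\ell$-optimal vertices lie in $F_\theta$ whenever

$$|\zeta_t|\ge2\ell/\eta\quad\text{and}\quad\big|\zeta_t/|\zeta_t|-\theta\big|\le\eta/(2D). \tag{6}$$

We choose $\epsilon$ small and then the constant in $M\ge C\ell$ large. In case (ii), (4) gives $|\zeta_t-\zeta_a|\le C\epsilon M^2$, with a constant independent of $\epsilon$. So (6) holds throughout with $\theta=\zeta_a/|\zeta_a|$.

In case (i), let $\nu=-\Pi_Fp_a$ and let $t_0$ minimize $|\zeta_t|$ on $J\cap\mathbb T$. Set $\hat\zeta_t=\zeta_{t_0}+(t-t_0)\nu$. For $|t-t_0|\ge1$, (4) and the choice of $t_0$ give

$$|\zeta_t-\hat\zeta_t|\le2\epsilon|\nu||t-t_0|,\qquad|\zeta_t|\ge\tfrac12|\zeta_t-\zeta_{t_0}|\ge\tfrac14|\nu||t-t_0|.$$

At these times $|\zeta_t|\ge M/4$, and the directions of $\zeta_t$ and $\hat\zeta_t$ differ by at most $16\epsilon$. Since $\hat\zeta_t$ moves along a line, its direction turns monotonically through an angle of at most $\pi$. Remove one short interval containing all times of $J$ within distance $1$ of $t_0$. What remains splits into a bounded number of intervals, on each of which (6) holds with a single $\theta$. ∎

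**Proposition 3.7 (Boundedness of $\ell$-paths).** *On every interval $[a,b]$, an $\ell$-path satisfies*

$$V_b\le V_a+C\ell^\kappa. \tag{7}$$

*If $x^\star$ is in the relative interior of $\mathcal X$, then also*

$$V_b\le\max\{V_a-c(b-a),0\}+C\ell^\kappa. \tag{8}$$

*Proof.* We show by induction on $j$ that there are $c_j>0$ and $\Lambda_j=C_j\ell^{2^j}$ such that every $J=[a,b]$ lying in a face $F$ of dimension at most $j$ satisfies:

- **(A)** $\Delta V+c_j|\Delta p|\le\Lambda_j$;
- **(B)** $\Delta V+c_j|J|\le\Lambda_j$, provided that $0\notin F$ or that $h(z_t)>\Lambda_j$ on $(a,b]$.

Since $|\Delta p|\le C|J|$, an inequality of type (B) implies one of type (A). By Lemma 3.4 we may take $C_j$ so large that all short intervals satisfy both inequalities.

For $j=0$ every time is calm, so Lemma 3.5 applies with $M=\sqrt\ell$. If $F=\{0\}$, then $h(z_t)=0$ on $(a,b]$ and (B) asks for nothing.

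Now let $\dim F=j+1$, and put $M=C_*\Lambda_j$ with $C_*$ a large constant. First consider an interval $I\subset J$ with no calm time, except possibly its right endpoint. We cut $I$ into windows from left to right. Each window starts at a time where $|\Pi_Fp|>M$ or $|\Pi_Fz|>M^2$.

*Windows of fixed duration.* Use lengths $\tau$ between $\epsilon'M/2$ and $\epsilon'M$. Here $\epsilon'\le\epsilon$ is a constant so small that $p$ moves by at most $\epsilon M$ in a window. Lemma 3.6 then applies to every window.

Suppose that no proper face of $F$ contains $0$, or that $h(z_t)>\Lambda_j$ on the window. Summing (B) over its pieces gives $\Delta V+c_j\tau\le n_0\Lambda_j$. For large $C_*$ this yields

$$\Delta V+\tfrac12c_j\tau\le0. \tag{9}$$

A final incomplete window contributes at most $n_0\Lambda_j$ in place of $0$. Thus, if the same supposition holds on all of $I$,

$$\Delta_IV+\tfrac12c_j|I|\le n_0\Lambda_j. \tag{10}$$

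*Windows adapted to $p$.* We claim that in every case

$$\Delta_IV+c|\Delta_Ip|\le n_0\Lambda_j. \tag{11}$$

If $0\notin F$, this follows from (10). If $0\in F$, choose each window according to its starting point.

- If $|\Pi_Fp|\le M$ there, then $h_F(z)>DM^2$. Take a window of fixed duration. Lemma 3.6(ii) gives $h\ge h_F\ge DM^2/2>\Lambda_j$ on it, so (9) holds.
- If $|\Pi_Fp|>M$, stop at the first time in $\mathbb T$ at which $p$ has moved by at least $\epsilon M/2$. For large $M$ it has moved by at most $\epsilon M$. Lemma 3.6(i) and (A) give $\Delta V+c_j|\Delta p|\le n_0\Lambda_j$. For large $C_*$ this yields $\Delta V+\frac12c_j|\Delta p|\le0$.

Complete windows have length at least $cM$, so there are finitely many. Adding them and the last incomplete window proves (11).

*Assembly.* If $J$ has no calm time, take $I=J$. Otherwise cut $J$ at its first and last calm times, and remove a short interval after the last one. Lemma 3.5 covers the part between the calm times, and (10)–(11) cover the two outer parts. With $\Lambda_{j+1}=CM^2$, this proves (A), and (B) when $0\notin F$.

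If $0\in F$ and $h(z_t)>\Lambda_{j+1}\ge DM^2$ on $(a,b]$, then only $a$ can be calm. In this case (B) follows from (10) and Lemma 3.4. This completes the induction, and (A) for $F=P$ gives (7).

For (8), consider the last step, $F=P$. No proper face contains $0$, so (10) applies if $J$ has no calm time. At a calm time $V\le CM^2\le C\ell^\kappa$, and we apply (7) from that time on. ∎

We now return to the algorithm.

**Lemma 3.8.** *Let $J$ have left endpoint $a$ and length at most $T$, where $T\ge2$. Let $\ell\ge C\log T$ with $C$ large enough. On the event of Lemma 3.2, which then has probability at least $1-C\exp(-c\ell)$, the following holds. If $V_a\le T$, the algorithm satisfies (7) for all $b\in J\cap\mathbb T$, and also (8) when $x^\star$ is in the relative interior of $\mathcal X$.*

*Proof.* Products of the weights in Assumption 3 represent $e_t$ as a convex combination of vertices $v$ of $P$, with weights at most $C\exp(-c(h(z_t)-\langle v,z_t\rangle))$. Move the weight of all vertices that are not $\ell$-optimal to an optimal vertex. The resulting point $\tilde e_t$ satisfies $|\tilde e_t-e_t|\le CT^{-2}$. Put

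$$\tilde p_t=p_a+K\int_a^t\tilde e_r\,dr,\qquad\tilde w_t=w_t+\int_a^t\big(G(\tilde e_r-e_r)+\tilde p_r-p_r\big)\,dr.$$

Then $|\tilde p-p|\le C/T$ and $|\tilde w-w|\le C$, so $(z,\tilde p,\tilde e,\tilde w)$ is a $C\ell$-path on $J$. Since $|p|\le CT$ on $J$, replacing $p$ by $\tilde p$ changes $V$ by at most $C$. Apply Proposition 3.7. ∎

Our first main result follows.

**Proposition 3.9 (Exactness under persistent noise).** *Under Assumptions 1–4, the following hold for (2) and (3), for all particles $i,j$, as $t\to\infty$ in $\mathbb T$.*

*(i) Almost surely, $|\boldsymbol\lambda_t|=O(\log^{\kappa/2}t)$ and $|\bar x^i_t-\bar x^j_t|=O(t^{-1}\log^{\kappa/2}t)$.*

*(ii) Almost surely, $g(\bar x^i_t)-g(x^\star)=O(t^{-1}\log^{\kappa+1}t)$.*

*(iii) If $x^\star$ is nondegenerate, then almost surely*

$$t(\bar x^i_t-x^\star)=H_\star^+\sum_{j=1}^NW^j_t+\Theta^i_t,\qquad|\Theta^i_t|=O(\log^{\kappa+1}t). \tag{12}$$

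*In particular, for $W=\sigma B$, the vector $\sqrt t\,(\bar x^i_t-x^\star)$ converges in law to $\mathcal N(0,N\sigma^2(H_\star^+)^2)$.*

*(iv) If $x^\star$ is in the relative interior of $\mathcal X$, then for all $y>0$,*

$$\sup_t\mathbb P\big(|\boldsymbol\lambda_t|^2+|\Theta^i_t|>y\big)\le C\exp(-cy^{1/\kappa}).$$

*If in addition $W=\sigma B$ and $\Phi$ is strongly convex, the Markov process $(z,p)$ has an invariant distribution, whatever the value of $\sigma$.*

*Proof.* (i) Apply Lemma 3.8 on $[0,T]$ with $\ell=C\log T$, and put $\Lambda=\ell^\kappa$. For large $T$, with probability at least $1-CT^{-2}$,

$$V_t\le C\Lambda\quad\text{and}\quad|W_t|\le C\sqrt{\ell T}\qquad\text{for all }t\le T. \tag{13}$$

The Borel–Cantelli lemma along a doubling sequence of $T$ gives $V_t=O(\log^\kappa t)$. Lemma 3.1 now gives (i).

(ii) Work on the event (13). Let $r^+$ be the first element of $\mathbb T$ with $r^+\ge r$. The bound on the vertex weights gives $\langle e_r,z_{r^+}\rangle\ge h(z_{r^+})-C\ge-C$. By (4),

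$$z_{r^+}=-GY_r-rs-\int_0^rp_{r'}\,dr'+\Pi_PW_{r^+}+O(\Lambda).$$

Pair this with $e_r=\dot Y_r$ and integrate by parts. For $t\le T$ we obtain

$$\tfrac12\langle Y_t,GY_t\rangle+\int_0^tr\langle s,e_r\rangle\,dr\le C\Lambda T-\int_0^t\langle Y_t-Y_r,p_r\rangle\,dr+\langle Y_t,W_t\rangle-\int_0^t\langle Y_{r-\delta},dW_r\rangle.$$

In the first integral on the right, $\langle Y_t-Y_r,p_r\rangle=\langle K^+(p_t-p_r),p_r\rangle=O(\Lambda)$.

Let $Y_*=\max_{t\le T}|Y_t|$ and $\epsilon_0\in(0,1)$. Apply the maximal inequality to the supermartingale of Assumption 4 with $\xi_r=-\epsilon_0Y_{r-\delta}/T$. Outside an event of probability $T^{-2}$, for all $t\le T$,

$$-\int_0^t\langle Y_{r-\delta},dW_r\rangle\le\tfrac12\sigma^2\epsilon_0Y_*^2+2\epsilon_0^{-1}T\log T.$$

By Young's inequality, the right side of the integrated inequality is then at most $C\epsilon_0Y_*^2+C\Lambda T/\epsilon_0$. Both terms on its left are nonnegative, and $G\succ0$. A small fixed $\epsilon_0$ therefore gives

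$$Y_*^2\le C\Lambda T,\qquad\langle s,Y_T-Y_{T/2}\rangle\le C\Lambda.$$

Applying Borel–Cantelli and summing over doubling intervals, we get almost surely

$$|Y_t|^2=O(t\log^\kappa t),\qquad0\le\langle s,Y_t\rangle=O(\log^{\kappa+1}t). \tag{14}$$

Let $\hat Y=N^{-1}\sum_iY^i$, so that $\langle s,Y\rangle=\langle\nabla g(x^\star),\hat Y\rangle$. Part (ii) follows from (i), (14) and

$$g(\bar x^i_t)-g(x^\star)=t^{-1}\langle\nabla g(x^\star),Y^i_t\rangle+O(t^{-2}|Y_t|^2).$$

(iii) Write $x^\star+\hat Y_t/t$ as a convex combination of vertices of $\mathcal X$. The vertices outside $\mathcal F$ carry total weight at most $C\langle s,Y_t\rangle/t$. Hence

$$|\hat Y_t-\Pi_{\mathcal F}\hat Y_t|\le C\langle s,Y_t\rangle.$$

Since $x^\star$ is in the relative interior of $\mathcal F$, we also have $\sum_i|\Pi_{\mathcal F}z^i_t|\le Ch(z_t)$.

Sum the first equation of (4) over the particles and apply $\Pi_{\mathcal F}$. The terms containing $\mathcal L$, $K$, $p$ and $s$ vanish, leaving

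$$\Pi_{\mathcal F}\sum_i\nabla^2f_i\,Y^i_t=\Pi_{\mathcal F}\sum_iW^i_t+O(1+V_t).$$

Replace each $Y^i_t$ by $\Pi_{\mathcal F}\hat Y_t$, using Lemma 3.1 and the bound above, and invert $H_\star$ on $T_{\mathcal F}$. This gives

$$|\Theta^i_t|\le C(1+V_t+\langle s,Y_t\rangle),$$

and (12) follows.

(iv) Here $s=0$, so it suffices to bound the tail of $V_t$. Fix $t$ and a large $y\ge2V_0$. Choose $\tau\in\mathbb T$ with $2y\le c\tau\le3y$, where $c$ is the constant in (8). Let $t_j=\max\{t-(2^j-1)\tau,0\}$.

Apply Lemma 3.8 on $[t_{j+1},t_j]$ with $T=C2^jy$ and $\ell_j=c'(2^jy)^{1/\kappa}$. Take $c'$ so small that the error terms in (7) and (8) are at most $2^{j-1}y$. The condition $\ell_j\ge C\log T$ holds for all $j$ once $y$ is large. The probability that any of these events fails is at most $C\exp(-cy^{1/\kappa})$.

If none fails, downward induction gives $V_{t_j}\le2^jy$. We use (7) when $t_{j+1}=0$, and (8) otherwise. Thus $V_t\le y$.

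Finally, $V$ has compact sublevel sets in $T_P\times\operatorname{range}K$. Under the additional hypotheses $(z,p)$ is a Feller process, and we have shown that its laws are tight. The Krylov–Bogoliubov theorem gives an invariant distribution. ∎

**Remark 3.10.** A central server that knows the Hessians and sees every noisy gradient can minimize $g(x)-t^{-1}\langle\sum_jW^j_t,x\rangle$ over $\mathcal X$. At a nondegenerate solution, the optimality conditions show that its answer is $x^\star+t^{-1}H_\star^+\sum_jW^j_t$ for all large $t$. By (12), each particle reproduces this estimator, path by path, up to $t^{-1}\operatorname{polylog}t$.

### 3.3 Choosing the Mirror Maps

Neither mirror map enters the leading term of (12), so both can be chosen to make iterations cheap. Take $\Phi=0$ and $R=\mathcal L+N^{-1}\mathbf 1_N\mathbf 1_N^\top\otimes I_d$. Then $K=\mathcal L$, and Assumption 2 holds for every $\delta<2$. With $\delta=1$, $\mathbf y=\mathcal L\boldsymbol\lambda$ and noisy gradients $\widehat\nabla f_i$, scheme (3) becomes

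$$\begin{aligned}z^i_k&=z^i_{k-1}-\widehat\nabla f_i(x^i_{k-1})-(\mathcal L\mathbf x_{k-1})^i-y^i_{k-1},\\x^i_k&=\text{a vertex of }\mathcal X\text{ maximizing }\langle z^i_k,\cdot\rangle,\\y^i_k&=y^i_{k-1}+(\mathcal L\mathbf x_k)^i,\qquad y^i_0=0.\end{aligned}$$

This method needs no projection and has no parameter to tune. Neighbors exchange only vertices, which costs $\lceil\log_2d\rceil$ bits per message on the simplex. Proposition 3.9 applies, including the expansion (12).

## 4 Windup for Strongly Convex Objectives

Lemma 3.5 used the fact that, for a quadratic, the average gradient is the gradient at the average point. For other objectives, noise can replace the gradient by an averaged field that is not monotone. We now turn this into an example. The notation of this section is independent of Section 3.

Let $\varrho$ be a smooth, even probability density supported in the disc of radius $1/100$. Set

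$$\phi_0(u,v)=\max\{|9u-10v|,\ |11u-30v|-20\},\qquad\phi=\tfrac12(u^2+v^2)+\varrho*\phi_0.$$

Then $\phi$ is smooth and even, and $I\preceq\nabla^2\phi\preceq CI$. Near each corner of $[-1,1]^2$ a single affine piece of $\phi_0$ is active, which gives

$$\nabla\phi(u,v)=(2u-10v,\ 21v-10u)\qquad\text{for }u,v\in\{-1,1\}. \tag{15}$$

Near the edge $v=1$ the active pieces have slope $10$ or $30$ in $v$. Hence $v\phi_v(u,v)\ge11$ when $|v|=1$ and $|u|\le1$. Although $\phi$ is strongly convex, the linear map in (15) is indefinite.

Take $N=2$, $A=\frac12\mathbf 1_2\mathbf 1_2^\top$, $R=I$ and $\mathcal X=[-1,1]\times[-S,S]$. Define

$$f_1(u,Sv)=\phi(u,v),\qquad f_2(u,Sv)=\phi(-u,v),\qquad\Phi(u,Sv)=\eta(u)+\eta(v), \tag{16}$$

where $\eta(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$ is the binary negative entropy, up to a constant. Both objectives are minimized at the center of $\mathcal X$. Let $W=\sigma B$ with $\sigma\le1$, and put $\varsigma=\sigma S$.

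Write

$$z^1=(\alpha_1,\beta_1/S),\qquad z^2=(-\alpha_2,\beta_2/S),\qquad(\lambda^1-\lambda^2)/2=(p,q/S).$$

Then $x^1=(u_1,Sv_1)$ and $x^2=(-u_2,Sv_2)$, where $u_i=\tanh\alpha_i$ and $v_i=\tanh\beta_i$. For any pair $y_1,y_2$, put $\bar y=(y_1+y_2)/2$ and $\hat y=(y_1-y_2)/2$. With four independent Brownian motions, (2) becomes

$$\begin{aligned}d\alpha_i&=-\big(\phi_u(u_i,v_i)+\bar u+p\big)\,dt+\sigma\,dB_i,&\dot p&=\bar u,\\d\beta_i&=-\big(\phi_v(u_i,v_i)-(-1)^i(S^2\hat v+q)\big)\,dt+\varsigma\,dB'_i,&\dot q&=S^2\hat v.\end{aligned} \tag{17}$$

The mechanism is as follows. For large $S$ the two $v_i$ nearly agree, and for large $\varsigma$ they are usually near $\pm1$. While $u_1=u_2=\pm1$, their mean is then about $10\bar u/21$. The damping force $3\bar u-10\bar v$ on the oscillator $(\bar\alpha,p)$ averages to $-\frac{37}{21}\bar u$, and so supplies energy. The next lemma makes this rigorous. Let $\mathcal A$ denote the generator of (17).

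**Lemma 4.1.** *There is $\varsigma>0$ such that, for all large $S$ and $\sigma=\varsigma/S$, some smooth function $U$ has the following properties.*

*(i) $\mathcal AU\ge\frac14$ outside a compact set $\mathcal K$, and $\nabla_{\alpha,\beta}U$ is bounded.*

*(ii) $U\le|\bar\alpha|-|\hat\alpha|+\frac12p^2+C$.*

*(iii) On any set where $\hat\alpha,\beta_1,\beta_2,q$ are bounded, $U-|\bar\alpha|$ is bounded below.*

*Proof.* Put $\psi_k(y)=\sqrt{k^2+y^2}$ and

$$v=\tanh\bar\beta,\qquad\omega=\tfrac12\sum_i(1-u_i^2)=1-\bar u^2-\hat u^2,\qquad\varepsilon=\omega+(1-v^2)+|\hat v|.$$

The number $v$ lies between $v_1$ and $v_2$. So (15) and the Lipschitz continuity of $\nabla\phi$ give

$$\nabla\phi(u_i,v_i)=(2u_i-10v,\ 21v-10u_i)+O(\varepsilon).$$

Let $E=\frac12\sum_i\log\cosh\alpha_i+\frac12p^2$. With absolute constants,

$$\mathcal AE\ge-3+10\bar uv-C\varepsilon,\qquad\mathcal A\bar\beta=10\bar u-21v+O(\varepsilon),\qquad\mathcal A\bar u=-\omega p+O(\omega). \tag{18}$$

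*Step 1: averaging over $v$.* For $k\ge1$, take a smooth $\gamma$ with $\gamma(y)=y$ on $[-k,k]$, $|\gamma|\le2k$, $|\gamma'|\le1$ and $|\gamma''|\le C/k$. Let $U_0=E+\frac{10}{21}\bar u\gamma(\bar\beta)$. By (18), the terms in $\bar uv$ cancel when $|\bar\beta|\le k$, and

$$\mathcal AU_0\ge\tfrac{37}{21}-5|\hat u|-C_1\big(\varepsilon+\mathbf 1_{|\bar\beta|>k}+\varsigma^2/k+k(1+|p|)\omega\big).$$

Since $21|v|-10\ge11-21(1-v^2)$, (18) also gives

$$-\mathcal A\psi_k(\bar\beta)\ge\mathbf 1_{|\bar\beta|>k}-C\varepsilon-\varsigma^2/k.$$

Therefore, with absolute constants $C_1$ and $C_2$,

$$\mathcal A\big(U_0-C_1\psi_k(\bar\beta)\big)\ge\tfrac{37}{21}-5|\hat u|-C_2\big(\varepsilon+\varsigma^2/k+k(1+|p|)\omega\big).$$

Let $\Gamma=C_2k+1$ and $\chi(p)=\Gamma\tanh(p/(10\Gamma))$. Then

$$\mathcal A\log\cosh\bar\beta\ge\tfrac{\varsigma^2}4(1-v^2)-C,\qquad-\mathcal A(\bar u\chi(p))\ge(\Gamma|p|-C\Gamma^2)\omega-\tfrac1{10}.$$

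Define

$$U_1=U_0-C_1\psi_k(\bar\beta)+4C_2\varsigma^{-2}\log\cosh\bar\beta-\bar u\chi(p).$$

Fix $\varsigma$ large, with $4C_2\varsigma^{-2}\le C_1$, and then fix $k$ large. We obtain $U_1\le E+C$ and

$$\mathcal AU_1\ge\tfrac32-5|\hat u|+(|p|-C_3)\omega-C_3|\hat v|,$$

where $C_3$ does not depend on $S$.

*Step 2: the difference $\hat\alpha$.* We have $\phi_{uu}\ge1$, and $\hat u$ has the sign of $\hat\alpha$. Hence

$$-\mathcal A\psi_m(\hat\alpha)\ge\tfrac12|\hat u|\mathbf 1_{|\hat\alpha|>m}-C|\hat v|-1/m.$$

Put $U_2=U_1-(10+4C_3)\psi_m(\hat\alpha)$ and fix $m$ large.

If $|\hat\alpha|>m$, some $|\alpha_i|$ exceeds $m$, so $\omega\le\cosh^{-2}m+2|\hat u|$. In this region $\mathcal AU_2\ge\frac54-C|\hat v|$.

If $|\hat\alpha|\le m$, the identity $2\hat u=\sinh(2\hat\alpha)/(\cosh\alpha_1\cosh\alpha_2)$ gives $|\hat u|\le\omega\sinh2m$. In this region

$$\mathcal AU_2\ge\tfrac54+(|p|-C_4)\omega-C_4|\hat v|.$$

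The middle term is at least $-\frac14$ unless $|p|\le C_4$ and $\omega\ge1/(4C_4)$. Together with $|\hat\alpha|\le m$, these two conditions bound $E$. So, with $C_5$ independent of $S$, we have everywhere

$$\mathcal AU_2\ge1-C_5|\hat v|-C_5\mathbf 1_{E\le C_5}.$$

*Step 3: the variables $\hat v$ and $q$.* Let $E'=\frac12\sum_i\log\cosh\beta_i+q^2/(2S^2)$ and $\omega'=\min_i(1-v_i^2)$. We have $v_i\phi_v(u_i,v_i)\ge11-C(1-v_i^2)$ and $1-v_i^2\le\omega'+4|\hat v|$. For large $S$ it follows that

$$\mathcal AE'=-\tfrac12\sum_iv_i\phi_v(u_i,v_i)-S^2\hat v^2+\tfrac{\varsigma^2}4\sum_i(1-v_i^2)\le-10+C\omega'-\tfrac12S^2\hat v^2,$$

with $C$ independent of $S$. Thus, for all large $S$, the function $U_3=U_2-E'/S$ satisfies

$$\mathcal AU_3\ge\tfrac12-C_5\mathbf 1_{E\le C_5}.$$

Fix such an $S$. From (17), $\mathcal A(\hat v\tanh q)\le C_S-\omega'|q|$ for some constant $C_S$. Let $E''=E'+C_S^{-1}\hat v\tanh q$. Then

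$$\mathcal AE''\le-9+(C-|q|/C_S)\omega'.$$

The right side exceeds $-1$ only on a bounded set of $(\beta_1,\beta_2,q)$, on which $E''\le C_6$, say.

Choose a smooth convex $\vartheta$ that vanishes on $(-\infty,C_6]$ and has slope $C_5$ for large arguments. Since $\nabla_\beta E''$ is bounded, we can make $\vartheta''$ so small that $\mathcal A\vartheta(E'')\le-\vartheta'(E'')+\frac14$.

Set $U=U_3-\vartheta(E'')$. Then $\mathcal AU\ge\frac14$ outside a set on which both $E$ and $E''$ are bounded. Each term of $U$ has bounded gradient in $(\alpha,\beta)$, so (i) holds. Property (ii) follows from $U\le E-10|\hat\alpha|+C$ and $E\le|\bar\alpha|+|\hat\alpha|+\frac12p^2$. On the sets in (iii), $U-E$ is bounded, and $E\ge|\bar\alpha|-\log2$. ∎

**Proposition 4.2 (Noise-induced windup).** *For every sufficiently small $\sigma>0$ there is $S$ such that the dynamics (2) for the problem (16), with $W=\sigma B$, have the following property. From every initial point, almost surely,*

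$$0<\liminf_{t\to\infty}\ t^{-1/2}\max_{r\le t}|\boldsymbol\lambda_r|\ \le\ \limsup_{t\to\infty}\ t^{-1/2}\max_{r\le t}|\boldsymbol\lambda_r|<\infty.$$

*The process has no invariant distribution. For the same problem without noise, $\boldsymbol\lambda_t$ is bounded and $\mathbf x_t$ converges to the solution.*

*Proof.* Take $S=\varsigma/\sigma$ and $U$ from Lemma 4.1. Let $\mathcal O=\{U>\max_{\mathcal K}U+1\}$. By property (i), for small $\theta>0$ the process $\exp(-\theta U)$, stopped on hitting $\mathcal K$, is a supermartingale. Starting in $\mathcal O$, the probability of ever hitting $\mathcal K$ is therefore at most $\exp(-\theta)$.

From any given initial point, $p$, $q$ and the drift of $(\alpha,\beta)$ are bounded on $[0,1]$. By Girsanov's theorem, the law of $(\alpha,\beta)$ at time $1$ has full support. Property (iii) then shows that the process is in $\mathcal O$ at time $1$ with positive probability. By the Feller property this probability is lower semicontinuous in the initial point, so it is bounded away from zero on $\mathcal K$.

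The strong Markov property now implies that the process almost surely leaves $\mathcal K$ for good. The martingale part of $U$ has quadratic variation $O(t)$, and so

$$U_t\ge t/4-o(t)\qquad\text{almost surely.}$$

As this holds from every initial point, no invariant distribution exists.

Suppose that $t$ is large and $p^2\le t/5$ throughout $[t,t+2\sqrt t]$. Property (ii) gives $|\bar\alpha|-|\hat\alpha|\ge1$ on this interval. So $\alpha_1$ and $\alpha_2$ keep a common sign, and $\dot p$ has that sign with $|\dot p|\ge\tanh1>3/4$. Then $p$ moves by more than $\frac32\sqrt t>2\sqrt{t/5}$, a contradiction. This proves the lower bound.

For the upper bound, $\mathcal A(E+E')\le C$ and the martingale part of $E+E'$ is $o(t)$. Hence $p^2+q^2=O(t)$, while $\lambda^1+\lambda^2$ is constant.

Without noise, strong convexity and $\nabla\phi(0)=0$ give $\frac d{dt}(E+E')\le-\frac12\sum_i(u_i^2+v_i^2)$. The function $E+E'$ has compact sublevel sets, so the last claim follows from LaSalle's principle. ∎

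## 5 Discussion

For quadratic problems on polytopes, including the least squares problem on the simplex tested in [2], averaging removes the noise floor of EPISMD at every noise level. For general strongly convex objectives, even the existence of an invariant distribution can fail. In Proposition 4.2 the length of the rectangle grows as $\sigma$ decreases, so that result does not concern the small-noise limit of a fixed problem.

The guarantees of Section 3 are asymptotic. The exponent $\kappa=2^{N\dim\mathcal X}$ comes from squaring the threshold at each dimension, and we do not claim it is sharp. The constants also depend on the graph and on $R$, so the preconditioners of [2] may still shorten the transient considerably. We have not studied the transient numerically. Explicit bounds on it, and an extension to curved feasible sets, remain open.

## A Auxiliary results

**Proof of Lemma 3.1.** We compute before projecting. With $G_0=\nabla^2f+\mathcal L$,

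$$\nabla f(\mathbf x)+\mathcal L\mathbf x+\mathcal L\boldsymbol\lambda=G_0e+s+p,\qquad\dot p=Ke.$$

For $\delta=0$ this is (4) with $w=W$. For $\delta>0$ we have $\int_{t-\delta}^tp_r\,dr=\delta p_{t-\delta}+\frac{\delta^2}2Ke_t$. So (3) gives (4) with $w_t=W_t+\delta G_0e_t$.

The blocks of $p$ sum to zero, so $p$ is orthogonal to all consensus vectors. The kernel of the compressed $K$ consists of the consensus vectors in $T_P$. Hence the projected $p$ is in its range. Moreover, $p_t-p_0=KY_t$ controls the distance of $Y_t$ from consensus. Finally, $\boldsymbol\lambda_t-\boldsymbol\lambda_0=R^{-1}\mathcal LY_t$. ∎

**Proof of Lemma 3.2.** Cover $J$ by a grid in $\mathbb T$ with spacing $\rho\in[1,1+\delta]$. Let $t'<t''$ be grid points and fix $c_0>0$. Assumption 4 with constant $\xi$ on $(t',t'']$, together with the maximal inequality, gives

$$\mathbb P\Big(\max_{t\in[t',t'']}|W_t-W_{t'}|>c_0\sqrt{\ell(t''-t')}\Big)\le C\exp(-c\ell).$$

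There are at most $CT^2$ such pairs. Every $[a,b]\subset J$ is contained in one with $t''-t'\le b-a+2\rho$. A small $c_0$ and a union bound finish the proof. ∎

**Proof of Lemma 3.4.** The quadratic part of $V$ has derivative $\langle e,p\rangle$. If $\delta>0$, then

$$h(z_t)-h(z_{t-\delta})\le\langle e_t,z_t-z_{t-\delta}\rangle+\ell.$$

By (4), the terms containing $p$ cancel, and $V_t-V_{t-\delta}\le C\ell$. A short interval contains a bounded number of steps.

If $\delta=0$, put $y_r=z_a-(r-a)p_a$. On a short interval, $|z_r-y_r|\le C\ell$ and $|p_r-p_a|\le C$. Let $v_r$ be a vertex maximizing $\langle\cdot,y_r\rangle$. Then $\frac d{dr}h(y_r)=-\langle v_r,p_a\rangle$ almost everywhere, so

$$\Delta V\le C\ell+\int_a^b\langle e_r-v_r,p_a\rangle\,dr\le C\ell+\sum_{v,v'}\int_a^b|\langle v-v',p_a\rangle|\,\mathbf 1\{|\langle v-v',y_r\rangle|\le C\ell\}\,dr,$$

where the sum is over pairs of vertices of $P$. For each pair, $r\mapsto\langle v-v',y_r\rangle$ is affine with slope $-\langle v-v',p_a\rangle$. Each integral is therefore at most $2C\ell$. ∎
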